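# The Price of Dominance for Minimum-Variance Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frahm–Memmel estimators beat the traditional minimum-variance portfolio in every market. Estimators that exploit structure can do much better in some markets and much worse in others. This paper determines what it costs to combine the two advantages, for $n$ serially independent normal returns on $d\ge4$ assets.

From $K\le d-2$ arbitrary estimators and $m$ held-out observations, $K+6\le m\le (n-d)/2$, we construct a feasible estimator that dominates the traditional one exactly, for all means and covariances. Suppose further that $n/d$ stays in a compact subset of $(1,\infty)$, and let $\tau_R$ be the relative loss of a reference portfolio. The expected relative loss of the new estimator then exceeds that of the best combination of the $K$ estimators, computed from the other $n-m$ observations, by $O(\{K+\log(2+\tau_R)\}/m+m/n)$. A variant competes with the upper loss quantiles of estimators that use all observations.

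A random-coding argument gives a converse. Define the price of dominance as the fraction of observations and the extra loss that must be conceded to match every estimator on the markets with $\tau_R\le T$. In the same range of $n/d$, this price vanishes as $d\to\infty$ if and only if $\log T=o(d)$. Its exact order is $\min\{1,\sqrt{(\log T)/d}\}$ once $\log T\ge d^{1/3}\log d$.

**JEL classification:** C13, G11.

**Keywords:** Dominance, James–Stein estimation, Minimum-variance portfolio, Oracle inequality, Random coding.

## 1 Motivation

An investor who seeks the minimum-variance portfolio (MVP) of $d$ assets has to estimate it from $n$ observations. The traditional estimator minimizes the sample variance. For normal returns its actual variance exceeds the minimum, on average, by the fraction $(d-1)/(n-d-1)$ in every market (Kempf and Memmel, 2006). Two lines of research try to reduce this loss.

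The first asks for a guarantee. Frahm and Memmel (2010) shrink the traditional estimator towards a fixed reference portfolio and prove that the expected loss falls in every market. The regression counterpart goes back to Stein (1960) and Baranchik (1973). Dicker (2011) and Bodnar et al. (2018) find the asymptotically best shrinkage weight, and Dicker also obtains dominance for large $n$ and $d$. All these estimators mix the same two portfolios, so they make no use of structure in the covariance matrix.

The second line exploits such structure. It includes short-selling constraints (Jagannathan and Ma, 2003), covariance shrinkage (Ledoit and Wolf, 2003, 2017) and factor models (Fan et al., 2013). These methods come without a dominance guarantee. An estimator with bounded weights, for instance, has unbounded relative loss.

Each side has objected to the other. Frahm and Memmel (2010, Section 3.3) point out that asymptotic superiority need not carry over to small samples. Bodnar et al. (2018) point out that a dominating estimator need not be optimal. This paper asks whether one really has to choose. Its answer has three features:

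- (i) the estimators to be matched are *arbitrary*,
- (ii) dominance is *exact* and holds in every market, and
- (iii) the cost of dominance is bounded from *both* sides.

**ad i.** No smoothness, stability or equivariance is required. Frahm and Memmel allow a random reference portfolio only if it is independent of the data used in the shrinkage step. Splitting the sample to achieve this sets aside more than $d$ observations, and the guarantee then refers to that subsample. Here the guarantee refers to the full sample. For a given accuracy and a bounded loss of the reference portfolio, the number of observations set aside does not grow with $d$.

**ad ii.** Ordinary validation leaves an additive error that does not vanish as the reference portfolio becomes poor. The gain from shrinkage does vanish, so the usual oracle inequalities do not give dominance. We use that gain as a budget which determines the significance level of a validation test.

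**ad iii.** For $n$ proportional to $d$, dominance is asymptotically free exactly as long as the loss of the reference portfolio is subexponential in $d$. The lower bound covers all dominating estimators, however they are constructed.

Several ingredients are borrowed:

- Combining estimators on held-out data is stacking (Breiman, 1996), and the term $K/m$ is the usual rate of linear aggregation (Tsybakov, 2003).
- Even-Dar et al. (2008) protect one default strategy at a logarithmic cost in online learning.
- Berger and Boos (1994) replace a nuisance parameter by a confidence bound.
- The artificial samples of Section 3.3 follow Axelrod et al. (2022), although we use them beyond the range in which they are close to real samples in total variation.
- The lower bound combines the diffuse priors of Blyth (1951) with threshold decoding (Shannon, 1957) and output approximation (Han and Verdú, 1993).

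Closest in aim are Hodges and Lehmann (1952), who optimize under a cap on the maximal risk, and George (1986), who shrinks a normal mean towards several fixed targets while keeping dominance. Trippe et al. (2022) switch from a default to an alternative estimate after a test. They control the probability of a harmful switch, which does not give dominance in expected loss. To our knowledge, neither dominating versions of arbitrary estimators nor a limit to this possibility has been published.

## 2 Preliminaries

### 2.1 Notation and Assumptions

The following assumptions hold throughout.

- **A1.** The returns $R_1,\dots,R_n$ are independent and $\mathcal N_d(\mu,\Sigma)$-distributed. The mean $\mu$ and the positive-definite matrix $\Sigma$ are unknown.
- **A2.** $d\ge4$ and $n\ge d+2$.

Statements about rates also need

- **A3.** $q_1\le n/d\le q_2$ for fixed $1<q_1\le q_2<\infty$.

The letters $C$, $c$ and $d_0$ denote positive constants that depend only on $q_1,q_2$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_r=(E|Y|^r)^{1/r}$. The *upper $\beta$-quantile* of $Y$ is the smallest $y$ with $P(Y>y)\le\beta$. Put
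$$p=d-1,\qquad N=n-1,\qquad \nu=n-d,\qquad \gamma=\frac{p}{\nu-1}.$$

A pair $(\mu,\Sigma)$ is a *market*, and a *portfolio* is a vector $v$ with $v'\mathbf 1=1$. The MVP $w$ has variance $\sigma^2$. The *relative loss* of $v$ is
$$\tau(v)=\frac{v'\Sigma v-\sigma^2}{\sigma^2}.$$
An *estimator* is a measurable, possibly randomized, map from the data to the portfolios. Its *risk* is its expected relative loss. As in Frahm and Memmel (2010), this measures the part of the out-of-sample variance that does not stem from differences in expected returns.

The traditional estimator $\hat w_T$ has risk $\gamma$. An estimator is *dominating* if its risk is smaller than $\gamma$ in every market.

Fix a reference portfolio $w_R$, for example $\mathbf 1/d$, and let $\tau_R=\tau(w_R)$. With the sample covariance matrix $\hat\Sigma$, define
$$\hat\tau_R=\frac{w_R'\hat\Sigma w_R}{\hat w_T'\hat\Sigma\hat w_T}-1,\qquad \kappa_0=\frac{p-2}{\nu+2},\qquad \kappa_S=\frac{\kappa_0}{\hat\tau_R},\qquad \kappa_M=\min\{\kappa_S,1\}.$$
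The Frahm–Memmel estimators are
$$\hat w_S=\kappa_Sw_R+(1-\kappa_S)\hat w_T,\qquad \hat w_M=\kappa_Mw_R+(1-\kappa_M)\hat w_T.$$

### 2.2 Regression Form

Choose a $p\times d$ matrix $\Delta$ with $\Delta\mathbf 1=0$ and $\Delta\Sigma\Delta'=\sigma^2I_p$. Every portfolio has a unique representation $w_R-\Delta'b$. Let $\theta$ be the vector $b$ that represents $w$. Then $y_t=w_R'R_t/\sigma$ and $x_t=\Delta R_t/\sigma$ satisfy
$$y_t=\theta_0+\theta'x_t+\varepsilon_t,\qquad \tau(w_R-\Delta'b)=|b-\theta|^2,\qquad \tau_R=|\theta|^2. \tag{1}$$
Here $\theta_0$ is an intercept, $x_t$ has covariance matrix $I_p$, and $\varepsilon_t\sim\mathcal N(0,1)$ is independent of $x_t$.

The traditional estimator corresponds to the least-squares slope $\hat\theta=\theta+e$. Let $W\sim W_p(I_p,N)$ be the centered scatter matrix of the $x_t$, and let $Q$ be the residual sum of squares. Given the regressors, $e\sim\mathcal N_p(0,W^{-1})$ and $Q\sim\chi^2_\nu$ are independent. Moreover,
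$$\hat\tau_R=\hat\theta'W\hat\theta/Q,\qquad |e|^2\sim\chi^2_p/\chi^2_{\nu+1},$$
with independent numerator and denominator in the last ratio.

All results below are therefore also results on estimating the slopes of a regression with normal regressors of unknown covariance.

### 2.3 The Gain from Shrinkage

**Lemma 1** (Frahm and Memmel, 2010, Theorems 1, 4 and 9 and the proof of Theorem 2)

*Under A1 and A2 the following holds.*

- **P1.** *For $0<s<2$, the estimator $\hat w_T+s\kappa_S(w_R-\hat w_T)$ is dominating.*
- **P2.** *$E\tau(\hat w_M)\le E\tau(\hat w_S)$.*
- **P3.** *The distribution of $\hat\tau_R$ is continuous and depends only on $n$, $d$ and $\tau_R$.*

Write $F_t$ for the distribution function of $\hat\tau_R$ when $\tau_R=t$. The next lemma shows that the gain of $\hat w_M$ decays only polynomially in $\tau_R$.

**Lemma 2**

*Under A1 and A2 we have $\gamma-E\tau(\hat w_M)\ge g(\tau_R)$, where*
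$$g(t)=\frac{\nu(p-2)^2}{(\nu+2)\,N\,\{p+(N+p+1)t\}}.$$

Proof: See the appendix.

## 3 The Dominating Estimator

### 3.1 Small-Sample Properties

Let $K\ge0$ and $m$ be integers that satisfy

- **A4.** $K\le d-2$ and $K+6\le m\le(n-d)/2$.

The first $n-m$ observations form the *training sample* and the last $m$ the *validation sample*. A superscript $\circ$ marks quantities computed from the training sample. Let $\hat w_1,\dots,\hat w_K$ be arbitrary estimators based on the training sample. We call them the *competitors*.

Let $\mathcal A$ be the affine hull of $w_R,\hat w_T^\circ,\hat w_1,\dots,\hat w_K$, and put $k=K+1$. If $\mathcal A$ has dimension below $k$, add single-asset portfolios in a fixed order until its dimension is $k$. The benchmark is
$$\tau_*=\min_{v\in\mathcal A}\tau(v),$$
the loss of the combination that one would choose if $\Sigma$ were known.

Let $\hat\Sigma_V$ be the sample covariance matrix of the validation sample, and let $\hat w_V$ minimize $v'\hat\Sigma_Vv$ over $\mathcal A$. Define
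$$v_0=\kappa_Mw_R+(1-\kappa_M)\hat w_T^\circ,\qquad \hat\tau_V=\frac{v_0'\hat\Sigma_Vv_0}{\hat w_V'\hat\Sigma_V\hat w_V}-1 .$$
The weight $\kappa_M$ is computed from the full sample. The portfolio $v_0$ stands in for $\hat w_M$ within $\mathcal A$, and $\hat\tau_V$ is its estimated relative loss in that small universe. We will replace $\hat w_M$ by $\hat w_V$ when $\hat\tau_V$ is large.

The critical value is built from two random variables. In the regression form, let
$$U=\frac{\sqrt{\kappa_0Q}+\sqrt{e'We}}{\sqrt{W_{11}}},\qquad A=\big||e^\circ|^2-|e|^2\big|+2U\,|e^\circ_1-e_1|,$$
where $e_1^\circ$ and $e_1$ are first coordinates. Next take independent $V\sim W_k(I_k,m-1)$, $\xi\sim\mathcal N_k(0,I_k)$ and $Q_V\sim\chi^2_{m-1-k}$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $V$, let $\hat\phi=V^{-1/2}\xi$, and put
$$\Pi(a)=\frac{\Big(|\xi|+\sqrt{\lambda_+(a+|\hat\phi|^2)}\Big)^2}{Q_V},\qquad a\ge 0.$$
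The distributions of $A$ and $\Pi(a)$ depend neither on the market nor on the competitors.

Let $a(\beta)$ be the upper $\beta$-quantile of $A$, and let $z(\beta)$ be the upper $\beta$-quantile of $\Pi(a(\beta))$. Fix $0<\eta<1$ and set
$$h=\big\|1+|e^\circ|^2\big\|_2\,\big\||\hat\phi|^2\big\|_2+\|A\|_2,\qquad \beta(t)=\min\Big\{\frac13,\frac{\eta^2g(t)^2}{3h^2}\Big\}.$$
The number $\beta(t)$ is the level that can be afforded when $\tau_R=t$. Since $\tau_R$ is unknown, it is replaced by the upper confidence bound
$$\bar\tau=\sup\big(\{0\}\cup\{t\ge0:F_t(\hat\tau_R)>\beta(t)\}\big).$$
The estimator is
$$\hat w_D=\begin{cases}\hat w_V&\text{if }\bar\tau<\infty\text{ and }\hat\tau_V>z(\beta(\bar\tau)),\\ \hat w_M&\text{otherwise.}\end{cases} \tag{2}$$
It contains no unknown quantity, since $h$, $z$ and $F_t$ are determined by $n$, $d$, $m$ and $K$.

**Theorem 1**

*Under A1, A2 and A4, for arbitrary competitors and in every market,*
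$$\gamma-E\tau(\hat w_D)\ \ge\ (1-\eta)\,\{\gamma-E\tau(\hat w_M)\}\ >\ 0 .$$

Proof: See the appendix.

Thus $\hat w_D$ is dominating, and it keeps a prescribed share of the Frahm–Memmel gain however badly the competitors behave. They may even have infinite risk.

### 3.2 Large-Sample Properties

The next theorem shows that this protection costs little when a competitor is good.

**Theorem 2**

*Under A1 to A4, for arbitrary competitors and in every market,*
$$E\tau(\hat w_D)\le E\tau_*+C\left\{\frac{K+\log\{(2+\tau_R)/\eta\}}{m}+\frac mn\right\}. \tag{3}$$

Proof: See the appendix.

Note that $E\tau_*\le\min_jE\tau(\hat w_j)$. For fixed $K$ and $\eta$ and bounded $\tau_R$, the remainder in (3) vanishes whenever $m\to\infty$ and $m/n\to0$. The number of observations withheld from the competitors may therefore grow arbitrarily slowly.

For $w_R=\mathbf 1/d$, the number $1+\tau_R$ is at most the condition number of $\Sigma$. If the latter grows polynomially, the choice $m=\lceil\sqrt n\rceil$ leaves a remainder of order $(K+\log n)/\sqrt n$. One may then let $K$ grow like $n^{1/4}$. On such markets a single sequence of dominating estimators is asymptotically as good as every member of a given countable list of methods, each applied to $n-\lceil\sqrt n\rceil$ observations.

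The split of the sample and any randomization can be removed by taking the conditional expectation of $\hat w_D$ given the sample mean and $\hat\Sigma$. By sufficiency this is again an estimator, and by Jensen's inequality its risk is no larger.

### 3.3 Competitors That Use the Whole Sample

An arbitrary estimator may behave quite differently at sample sizes $n$ and $n-m$. It can nevertheless be run on the training sample, as follows. Draw $n$ artificial returns from the conditional distribution of a normal sample given its mean and its unbiased covariance estimate. Use the values of these two statistics from the training sample, and apply the estimator to the artificial returns.

Under A3, an event that is rare enough for a real sample remains rare for the artificial one. This gives a comparison at equal sample sizes.

**Theorem 3**

*Assume A1 to A3. Consider $K\ge1$ arbitrary estimators that use all $n$ observations, and let $0<\alpha\le1/2$. Let $L_j(\mu,\Sigma)$ be the upper $\alpha$-quantile of the relative loss of the $j$th estimator. There is a dominating estimator $\hat w$ such that, in every market,*
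$$E\tau(\hat w)\le\min_jL_j(\mu,\Sigma)+C\,\frac{K+\log(2+\tau_R)}{\sqrt{\min\{\log(1/\alpha),\,n\}}}.$$

Proof: See the appendix.

High-dimensional results typically state that the loss of an estimator approaches a non-random quantity. When such a result holds uniformly and $\tau_R$ is bounded, a dominating estimator achieves it too.

**Corollary 1**

*Let $n,d\to\infty$ under A1 to A3, and let $\mathcal M_n$ be classes of markets on which $\tau_R$ is uniformly bounded. Suppose that estimators $\hat w_B$ and non-random numbers $L_n(\mu,\Sigma)$ satisfy*
$$\sup_{\mathcal M_n}P\{\tau(\hat w_B)>L_n+\epsilon\}\to0\quad\text{for every }\epsilon>0.$$
*Then there are estimators that are dominating for every $n$ and have risk at most $L_n+o(1)$ uniformly on $\mathcal M_n$.*

Indeed, choose $\epsilon_n\to0$ so slowly that the supremum is bounded by some positive $\alpha_n\to0$, and apply Theorem 3. Dominance holds in all markets, including those outside $\mathcal M_n$.

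## 4 Dominance vs. Accuracy

### 4.1 A Limit for All Dominating Estimators

The bounds of Section 3 deteriorate with $\log\tau_R$. No construction can avoid a dependence on $\tau_R$.

**Theorem 4**

*Assume A1 to A3 and $d\ge d_0$. Let $0\le m\le\nu/2$ and $1\le\ell\le p$ be integers, and suppose that*
$$\log T\ge C\Big(\frac{\ell m}{n}+\sqrt{\ell\log d}+\log d\Big). \tag{4}$$
*Then there are an estimator $\hat w_B$ based on the first $n-m$ observations and a probability distribution on the markets with $\tau_R\le T$ such that*

1. *the average risk of $\hat w_B$ is at most $\dfrac{p-\ell}{\nu-m+\ell-1}+\dfrac1d$;*
2. *the average risk of every dominating estimator is at least $\gamma-\dfrac1d$.*

Proof: See the appendix.

For $\ell=p$, the estimator $\hat w_B$ removes almost the whole estimation risk, while no dominating estimator removes more than $1/d$ of it. For $m=0$ this happens as soon as $\log T\ge C\sqrt{d\log d}$. For $m=\lceil\epsilon n\rceil$ with small fixed $\epsilon$ and large $d$, it happens as soon as $\log T\ge C\epsilon d$.

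In the proof, $\ell$ coordinates of the MVP are taken from a random list. The list is sparse enough for $\hat w_B$ to identify the right entry. It is also dense enough that, in other markets, the data occasionally resemble an entry by accident. A dominating estimator cannot afford even these rare mistakes.

### 4.2 The Price of Dominance

Call $\epsilon>0$ *sufficient* for $(n,d,T)$ if the following holds. For every estimator $\hat w_B$ based on the first $(n-\lceil\epsilon n\rceil)^+$ observations, there is a dominating estimator $\hat w$ with
$$E\tau(\hat w)\le E\tau(\hat w_B)+\epsilon\quad\text{in all markets with }\tau_R\le T.$$
The *price of dominance* $\pi(n,d,T)$ is the infimum of the sufficient values of $\epsilon$.

**Theorem 5**

*Assume A1 to A3, $d\ge d_0$ and $T\ge2$. Then*
$$\pi(n,d,T)\le C\min\Big\{1,\sqrt{\frac{\log T}{d}}\Big\}.$$
*If $\log T\ge d^{1/3}\log d$, then also*
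$$\pi(n,d,T)\ge c\,\min\Big\{1,\sqrt{\frac{\log T}{d}}\Big\}.$$
*In particular, as $d\to\infty$ with $T_d\ge2$, the price $\pi(n,d,T_d)$ tends to zero if and only if $\log T_d=o(d)$.*

Proof: See the appendix.

Estimator (2) uses only the portfolio that a competitor reports. In the range covered by the lower bound, full knowledge of the competitor's algorithm lowers the price by at most a constant factor.

## 5 Conclusion

For independent normal returns, with $n/d$ bounded and bounded away from one, an investor need not choose between exact dominance and the asymptotic accuracy of a structured method. Any method can be embedded in a dominating estimator. The share of observations withheld from it and the extra risk can both be made to vanish, provided the loss of the reference portfolio is subexponential in $d$. That condition cannot be weakened.

The critical values in (2) are conservative, and their performance in markets of moderate size has not been examined. Two theoretical questions also remain open. One is the order of the price for $\log T<d^{1/3}\log d$. The other is whether, for bounded $\tau_R$, the loss quantile in Theorem 3 can be replaced by the expected loss.

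## Appendix

**Lemma 3**

*Let $G\sim W_a(I_a,b)$ with $b-a\ge\max\{\delta b,4\}$ for some $\delta>0$. For $1\le r\le(b-a)/4$,*
$$\|\lambda_{\max}(G)\|_r\le C_\delta\, b,\qquad \|1/\lambda_{\min}(G)\|_r\le C_\delta/b,$$
*where $C_\delta$ depends only on $\delta$. Moreover, $\|\chi^2_f\|_r\le C(f+r)$ for all $r\ge1$.*

Proof: Integrate the tail bounds
$$P\big(\lambda_{\max}^{1/2}>\sqrt a+\sqrt b+t\big)\le \exp(-t^2/2)\qquad(t>0),$$
$$P\Big(\lambda_{\min}^{-1/2}\ge\frac{3\sqrt b\,t}{b-a+1}\Big)\le t^{-(b-a)}\qquad(t\ge1),$$
$$P\big(|\chi^2_f-f|>2\sqrt{ft}+2t\big)\le2\exp(-t)\qquad(t>0). \tag{5}$$
They are taken from Davidson and Szarek (2001, Theorem II.13), Halko et al. (2011, Proposition 10.4) and Laurent and Massart (2000, Lemma 1). For $a=1$ one may use the moments of $\chi^2_b$ directly. Q.E.D.

### Proof of Lemma 2

Let $G=E|\kappa_S\hat\theta|^2$, which is finite by P1. The estimator in P1 has risk $\gamma-2sa+s^2G$, where $a=E(\kappa_S\hat\theta'e)$. Letting $s\uparrow2$ in P1 gives $a\ge G$. The gain of $\hat w_S$ is thus $2a-G\ge G$, and by P2 the gain of $\hat w_M$ is at least $G$ too.

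We have $(\hat\theta'W\hat\theta)^2\le|\hat\theta|^2|W\hat\theta|^2$. By the independence of $Q$ and Jensen's inequality,
$$G=\kappa_0^2\nu(\nu+2)\,E\frac{|\hat\theta|^2}{(\hat\theta'W\hat\theta)^2}\ge\frac{\kappa_0^2\nu(\nu+2)}{E|W\hat\theta|^2}.$$
Finally,
$$E|W\hat\theta|^2=\theta'E(W^2)\theta+E\operatorname{tr}W=N(N+p+1)\tau_R+Np.$$
Q.E.D.

### Proof of Theorem 1

*Step 1: $h$ is finite.* We have $|\hat\phi|^2\sim\chi^2_k/\chi^2_{m-k}$ and $|e^\circ|^2\sim\chi^2_p/\chi^2_{\nu-m+1}$. By A4, both denominators have at least five degrees of freedom. Hence $\hat\phi$, $e^\circ$ and $e$ have finite fourth moments. So does $U$, because $Q$, $e'We$ and $W_{11}$ are independent $\chi^2$ variables and $N\ge5$.

*Step 2: $v_0$ is close to $\hat w_M$ in loss.* Rotate $\Delta$ so that $\theta=(\sqrt{\tau_R},0,\dots,0)'$, and write $\kappa=\kappa_M$. Since $\kappa^2\hat\theta'W\hat\theta\le\kappa\,\hat\theta'W\hat\theta\le\kappa_0Q$,
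$$\kappa\sqrt{\tau_RW_{11}}=\kappa|W^{1/2}(\hat\theta-e)|\le\sqrt{\kappa_0Q}+\sqrt{e'We}.$$
Thus $\kappa\sqrt{\tau_R}\le U$. Now $\tau(\hat w_M)=|(1-\kappa)e-\kappa\theta|^2$ and $\tau(v_0)=|(1-\kappa)e^\circ-\kappa\theta|^2$. It follows that
$$|\tau(v_0)-\tau(\hat w_M)|\le A,\qquad \tau(\hat w_M)\le(|e|+U)^2. \tag{6}$$

*Step 3: the validation sample.* Condition on the training sample and on any randomization of the competitors. Let $w_*$ minimize $\tau$ over $\mathcal A$, and put $s=\sqrt{1+\tau_*}$. As $\hat w_T^\circ\in\mathcal A$,
$$1\le s^2\le1+|e^\circ|^2.$$
Choose a basis $u_1,\dots,u_k$ of $\mathcal A-w_*$ with $u_i'\Sigma u_j=\sigma^2\delta_{ij}$. The optimality of $w_*$ gives $w_*'\Sigma u_i=0$. Hence $v(\phi)=w_*+s\sum_i\phi_iu_i$ satisfies
$$\tau(v(\phi))=\tau_*+s^2|\phi|^2. \tag{7}$$

On the validation sample, $w_*'R_t/(s\sigma)$ and the $u_i'R_t/\sigma$ are independent normal variables with unit variance. By least-squares theory, the centered sum of squares of the returns of $v(\phi)$ is
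$$s^2\sigma^2\{Q_V+|V^{1/2}\phi-\xi|^2\}\qquad\text{for all }\phi.$$
Here $(V,\xi,Q_V)$ has the distribution specified in Section 3.1, whatever the conditioning variables are. In particular, $\hat w_V=v(\hat\phi)$. Writing $v_0=v(\phi_0)$, we obtain
$$\hat\tau_V=|V^{1/2}\phi_0-\xi|^2/Q_V. \tag{8}$$
These identities hold for every realization, so it does not matter that $\phi_0$ depends on the validation sample.

*Step 4: harmful switches are rare.* Let $\beta=\beta(\tau_R)$ and
$$\mathcal G=\{\bar\tau\ge\tau_R\}\cap\{A\le a(\beta)\}\cap\{\Pi(a(\beta))\le z(\beta)\}.$$
If $\bar\tau<\tau_R$, then $F_{\tau_R}(\hat\tau_R)\le\beta$, an event of probability $\beta$. Hence $P(\mathcal G^c)\le3\beta$.

Suppose that $\mathcal G$ occurs and that (2) selects $\hat w_V$. The functions $\beta(\cdot)$ and $z(\cdot)$ are nonincreasing, so
$$\hat\tau_V>z(\beta(\bar\tau))\ge z(\beta)\ge\Pi(a(\beta)).$$
By (8) and the triangle inequality,
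$$\lambda_+|\phi_0|^2\ge|V^{1/2}\phi_0|^2>\lambda_+\{a(\beta)+|\hat\phi|^2\}.$$
Then (7) and (6) give $\tau(\hat w_V)<\tau(v_0)-a(\beta)\le\tau(\hat w_M)$. So $\tau(\hat w_D)\le\tau(\hat w_M)$ on $\mathcal G$.

*Step 5: their cost fits the budget.* By (6) and (7), it always holds that
$$\tau(\hat w_D)-\tau(\hat w_M)\le(1+|e^\circ|^2)|\hat\phi|^2+A.$$
As $\hat\phi$ is independent of $e^\circ$, the right-hand side has $L^2$ norm at most $h$. The Cauchy–Schwarz inequality yields
$$E\tau(\hat w_D)-E\tau(\hat w_M)\le h\sqrt{3\beta}\le\eta\, g(\tau_R).$$
Lemma 2 completes the proof. Q.E.D.

### Proof of Theorem 2

Under A3 and A4, the numbers $p$, $N$, $\nu$ and $\nu-m$ are all of order $n$. Theorem 1 gives $E\tau(\hat w_D)\le\gamma\le C$. We may therefore assume $k\le cm$ with $c$ as small as we please, since otherwise (3) is trivial. In particular, $m$ is large. Lemma 3 then applies to $W^\circ$, $W$, $W_{11}$, $V$, $Q$ and $Q_V$, for moments up to a small multiple of $m$. Together with Hölder's inequality, it shows that
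$$\big\||e|\big\|_r+\big\||e^\circ|\big\|_r+\|U\|_r\le C\qquad(1\le r\le cm). \tag{9}$$

*Step 1: the size of $A$.* Put $j=e^\circ-e$. Given the regressors, $\operatorname{Cov}(e^\circ,e)=W^{-1}$. So $e$ and $j$ are conditionally independent centered normal vectors, and $j$ has covariance matrix $(W^\circ)^{-1}-W^{-1}$.

The matrix $W-W^\circ$ is positive semidefinite with rank at most $m$. Hence the covariance matrix of $j$ has rank at most $m$ and norm at most $1/\lambda_{\min}(W^\circ)$. Therefore
$$|j|^2\le\frac{\chi^2_m}{\lambda_{\min}(W^\circ)},\qquad |e'j|\le\frac{|\zeta|\,|j|}{\sqrt{\lambda_{\min}(W^\circ)}},$$
where $\zeta=e'j/\sqrt{j'W^{-1}j}$ is standard normal.

Unconditionally, $j$ is spherically distributed. Thus $j_1=|j|\omega$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^p$ and $\|\omega\|_r\le C\sqrt{r/p}$. Since $A\le|j|^2+2|e'j|+2U|j_1|$, Hölder's inequality gives
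$$\|A\|_r\le C\,\frac{m+\sqrt{mr}}n\le C\,\frac mn\qquad(1\le r\le cm). \tag{10}$$
Also $\||\hat\phi|^2\|_2\le Ck/m$, because $|\hat\phi|^2\le|\xi|^2/\lambda_-$. Hence $h\le C$.

*Step 2: the critical value.* Let $x=\log(1/\beta)\in[1,cm]$. By Markov's inequality, the upper $\beta$-quantile of a nonnegative variable $Y$ is at most $3\|Y\|_x$. So (10) gives $a(\beta)\le Cm/n$. Furthermore,
$$\Pi(a)\le2\{|\xi|^2+\lambda_+(a+|\xi|^2/\lambda_-)\}/Q_V.$$
Lemma 3 and Hölder's inequality now give
$$z(\beta)\le C\Big(\frac{k+x}m+\frac mn\Big). \tag{11}$$

*Step 3: the level actually used.* Let $X=\log\{1/\beta(\bar\tau)\}\ge1$. From $g(t)\ge c/(1+t)$ and $h\le C$ we get $\beta(t)\ge c\eta^2/(1+t)^2$.

The centered sum of squares of the $y_t$ is $(1+\tau_R)Y$ with $Y\sim\chi^2_N$. Hence
$$1+\hat\tau_R=(1+\tau_R)\,Y/Q.$$
Both $Y/Q$ and $Q/Y$ have bounded fourth moments, by Hölder's inequality. In particular,
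$$F_t(u)\le C\{(1+u)/(1+t)\}^4 .$$
So $F_t(u)>\beta(t)$ implies $(1+t)^2\le C(1+u)^4/\eta^2$. It follows that $\bar\tau<\infty$ and $X\le C+4\log\{(1+\hat\tau_R)/\eta\}$. Using $\log(Y/Q)\le Y/Q$, we conclude that
$$\|X\|_2\le C\log\{(2+\tau_R)/\eta\}. \tag{12}$$

*Step 4: the three cases.* If $\hat w_V$ is selected, (7) gives $\tau(\hat w_D)-\tau_*=s^2|\hat\phi|^2$.

If $\hat w_M$ is selected and $X\le cm$, then (8) gives $\lambda_-|\phi_0|^2\le2\{z(\beta(\bar\tau))Q_V+|\xi|^2\}$. By (6), (7) and (11),
$$\tau(\hat w_D)-\tau_*\le A+\frac{Cs^2}{\lambda_-}\Big\{\Big(\frac{k+X}m+\frac mn\Big)Q_V+|\xi|^2\Big\}.$$

If $\hat w_M$ is selected and $X>cm$, then (6) gives
$$\tau(\hat w_D)-\tau_*\le(|e|+U)^2\,\frac{X}{cm}.$$

Add the three nonnegative bounds and take expectations. By $s^2\le1+|e^\circ|^2$, Lemma 3, (9), (10) and Hölder's inequality, the result is at most $C\{(k+\|X\|_2)/m+m/n\}$. Now (12) proves (3). Q.E.D.

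### Proof of Theorem 3

Let $m=\lfloor c_1\sqrt{\min\{\log(1/\alpha),n\}}\rfloor$, where $c_1=c_1(q_1,q_2)>0$ is small enough that $m\le\min\{\nu/8,d-2\}$. If $m<K+6$, the remainder in the theorem exceeds $\gamma$ for large $C$, and $\hat w_M$ will do. Otherwise A4 holds.

Let $\Lambda$ be the density of the artificial sample of Section 3.3 with respect to a real sample. Both arise from their sufficient statistics by the same conditional distribution. So $\Lambda$ is the product of the likelihood ratios for the mean and for the covariance estimate, which are independent. To compute $E\Lambda^2$ under the real distribution, we may take $\mu=0$ and $\Sigma=I_d$.

The mean contributes the factor
$$\Big\{\frac{(n-m)^2}{n(n-2m)}\Big\}^{d/2}\le\exp(Cm^2/n).$$

The densities of $W_d(I_d,b)/b$ form an exponential family in $b$:
$$f_b(S)=(\det S)^{-(d+1)/2}\exp\Big\{\frac b2(\log\det S-\operatorname{tr}S)-\psi(b)\Big\},$$
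$$\psi(b)=\log\Gamma_d\Big(\frac b2\Big)-\frac{db}2\log\frac b2 .$$
The covariance estimate therefore contributes
$$\int f_{N-m}^2/f_N=\exp\{\psi(N-2m)-2\psi(N-m)+\psi(N)\}.$$
For $x>1/2$ we have $(\log\Gamma)''(x)=\sum_{i\ge0}(x+i)^{-2}\le1/(x-\frac12)$. Hence
$$\psi''(b)\le\frac12\sum_{i=1}^d\Big(\frac1{b-i}-\frac1b\Big)\le\frac{d(d+1)}{4b(b-d)}.$$
This is at most $C$ for $b\ge N-2m$, because then $b-d\ge\nu/2$. Altogether $E\Lambda^2\le\exp(Cm^2)$.

Let $\hat w_j$ be the $j$th estimator applied to the artificial sample. It is a randomized function of the training sample. By the Cauchy–Schwarz inequality,
$$P\{\tau(\hat w_j)>L_j\}\le\{\alpha\exp(Cm^2)\}^{1/2}\le\alpha^{1/4}$$
if $c_1$ is small enough. Since $\tau_*\le\min\{\tau(\hat w_j),|e^\circ|^2\}$ and $E|e^\circ|^4\le C$, we get $E\tau_*\le L_j+C\alpha^{1/8}$ for each $j$.

Apply Theorems 1 and 2 with $\eta=1/2$. The claim follows from $m/n\le1/m$ and $\alpha^{1/8}\le C/\sqrt{\log(1/\alpha)}$. Q.E.D.

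### Proof of Theorem 4

Fix a $p\times d$ matrix $\Delta$ of rank $p$ with $\Delta\mathbf 1=0$. The map $R\mapsto(w_R'R,\Delta R)$ is invertible. Hence (1) with $x_t\sim\mathcal N_p(0,I_p)$ defines a market with $\sigma=1$ for each $(\theta_0,\theta)\in\mathbb R^d$. In these markets all assets have the same expected return. We identify an estimator with its coefficient vector $\hat b$ and count any randomization as part of the data.

Put $\rho=T/(2p)$. Let $P_0$ be the joint distribution of parameters and data when $(\theta_0,\theta)\sim\mathcal N_d(0,\rho I_d)$, and let $E_0$ be the corresponding expectation.

*Step 1: dominating estimators are close to $\hat\theta$ under $P_0$.* Let $G$ be the Gram matrix of the regressors $(1,x_t)$. The slope block of $G^{-1}$ is $W^{-1}$, and
$$\operatorname{tr}G^{-1}=\operatorname{tr}W^{-1}+1/n+\bar x'W^{-1}\bar x.$$
By Lemma 3, $E(\operatorname{tr}G^{-1})^2\le C$.

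The posterior covariance matrix $H=(G+I_d/\rho)^{-1}$ satisfies $0\preceq G^{-1}-H\preceq G^{-2}/\rho$. The Bayes risk for $\theta$ is therefore at least $\gamma-C/\rho$.

The average risk of any estimator equals the Bayes risk plus its mean squared distance from the posterior mean. Apply this to $\hat\theta$ and to a dominating estimator $\hat b$, both of which have average risk at most $\gamma$. It gives
$$E_0|\hat b-\hat\theta|^2\le C/\rho. \tag{13}$$

*Step 2: information densities.* Let $\vartheta$ consist of the first $\ell$ coordinates of $\theta$. Let $\iota(u)$ be the logarithm of the ratio of the posterior to the prior density of $\vartheta$ at $u$. By Bayes' rule, $\exp\iota(u)$ is also the density of the data given $\vartheta=u$, relative to their distribution under $P_0$. Under $P_0$,
$$\iota(\vartheta)=\frac\ell2\log\rho-\frac12\log\det H_{\vartheta\vartheta}+\frac12(Y_1-Y_2).$$
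Here $Y_1$ and $Y_2$ are the squared Mahalanobis distances of $\vartheta$ under the prior and the posterior. Each is $\chi^2_\ell$-distributed.

Since $G\preceq H^{-1}\preceq(1+\operatorname{tr}G^{-1}/\rho)G$, replacing $H_{\vartheta\vartheta}$ by $(W^{-1})_{\vartheta\vartheta}$ changes $\iota(\vartheta)$ by at most $\ell\operatorname{tr}G^{-1}/(2\rho)$. This exceeds one with probability at most $Cd/\rho$.

The inverse of $(W^{-1})_{\vartheta\vartheta}$ is $W_\ell(I_\ell,\nu+\ell)$-distributed. Its determinant is a product of independent variables $\chi^2_{\nu+i}$, $i=1,\dots,\ell$. The product of the ratios $\chi^2_{\nu+i}/(\nu+i)$ has mean one, and its reciprocal has mean at most $\exp\{2\ell/(\nu-1)\}\le C$. So its logarithm exceeds $t$ in absolute value with probability at most $C\exp(-t)$.

Define $\iota^\circ$ in the same way from the first $n-m$ observations. The same facts hold for it with $\nu-m$ in place of $\nu$. Put
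$$J=\frac12\sum_{i=1}^\ell\log\{\rho(\nu+i)\},\qquad J^\circ=\frac12\sum_{i=1}^\ell\log\{\rho(\nu-m+i)\},$$
$$D=C_1\big(\sqrt{\ell\log d}+\log d\big).$$
Then $0\le J-J^\circ\le\ell m/\nu$. Choose $C_1$ large, and then the constant in (4) large. By (5) and the preceding bounds,
$$P_0\{|\iota(\vartheta)-J|>D\},\quad P_0\{|\iota^\circ(\vartheta)-J^\circ|>D\},\quad \exp(-D)\quad\text{are all at most }d^{-20}. \tag{14}$$

*Step 3: a random list.* Let $M=\lceil\exp(J^\circ-2D)\rceil$, and draw $u_1,\dots,u_M$ independently from $\mathcal N_\ell(0,\rho I_\ell)$. Let $\vartheta$ be a uniformly chosen entry of this list, and draw the other parameters as before.

Averaged over lists, parameters and data have distribution $P_0$, and the $M-1$ entries not chosen are independent of them. For each such entry $u$, both $\exp\iota(u)$ and $\exp\iota^\circ(u)$ have conditional mean one given the data.

*Step 4: the competitor.* If exactly one entry satisfies $\iota^\circ(u)\ge J^\circ-D$, select it. By (14) and Markov's inequality, the probability of not selecting the true entry is at most
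$$d^{-20}+(M-1)\exp(D-J^\circ)\le2d^{-20}.$$
Given a selected entry, fix the first $\ell$ slopes at its value. Estimate the remaining slopes and the intercept by least squares from the first $n-m$ observations. Let $\hat b_B$ be the resulting slope vector if it lies within distance $d$ of $\hat\theta^\circ$. In all other cases let $\hat b_B=\hat\theta^\circ$.

Let $b^*$ be the restricted least-squares estimator that uses the true $\vartheta$. In every market,
$$E|b^*-\theta|^2=\frac{p-\ell}{\nu-m+\ell-1},\qquad E|b^*-\theta|^4\le C .$$
If the true entry is selected, then either $\hat b_B=b^*$ or the loss is $|e^\circ|^2\le|e^\circ|^2|b^*-\hat\theta^\circ|^2/d^2$. If it is not selected, the loss is at most $(d+|e^\circ|)^2$. By the Cauchy–Schwarz inequality, on average over lists,
$$E\big(|\hat b_B-\theta|^2-|b^*-\theta|^2\big)^+\le C/d^2. \tag{15}$$

*Step 5: the list is hard to detect.* For a given list, the density of the data relative to their distribution under $P_0$ is
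$$\Lambda=\frac1M\sum_{i=1}^M\exp\iota(u_i).$$
Put $\Lambda_0=2\exp(\ell m/\nu+3D)$. By (14), the true entry contributes more than $\Lambda_0/2$ with probability at most $d^{-20}$. The other entries together have mean at most one. So, on average over lists,
$$P(\Lambda>\Lambda_0)\le2d^{-20},\qquad P(|\theta|^2>T)=P(\chi^2_p>2p)\le\exp(-cd). \tag{16}$$

By Markov's inequality, there is a list for which the three bounds in (15) and (16) hold with their right-hand sides multiplied by four. Fix it, and write $P_1$ and $E_1$ for the resulting distribution and expectation.

*Step 6: conclusion.* Let $\mathcal G=\{\Lambda\le\Lambda_0,\ |\theta|^2\le T\}$. For every dominating $\hat b$, (13) gives
$$E_1\big(|\hat b-\hat\theta|^2\,1_{\mathcal G}\big)\le\Lambda_0\,E_0|\hat b-\hat\theta|^2\le C\Lambda_0/\rho\le d^{-4},$$
if the constant in (4) is large enough. The distribution of $e$ is the same in every market, so
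$$E_1(|e|^2\,1_{\mathcal G})\ge\gamma-C\,P_1(\mathcal G^c)^{1/2}\ge\gamma-Cd^{-10}.$$
The triangle inequality in $L^2$ yields
$$E_1(|\hat b-\theta|^2\,1_{\mathcal G})\ge\gamma-C/d^2. \tag{17}$$
Finally, condition the distribution of the parameters on $|\theta|^2\le T$, an event of probability at least $1-4\exp(-cd)$. For $d\ge d_0$, (15) gives the first assertion and (17) gives the second. Q.E.D.

### Proof of Theorem 5

*Upper bound.* The value $\epsilon=\gamma\le C$ is always sufficient, as $\hat w_M$ shows. Let $u=\log(2+T)\le2\log T$. It remains to treat $u\le cn$ with $c$ small.

Take $K=1$, $\eta=1/2$ and $m=7+\lceil\sqrt{nu}\rceil$, so that A4 holds for $d\ge d_0$. Let $\epsilon=C\sqrt{u/d}$, with $C$ so large that $\epsilon n\ge m$ and that $\epsilon$ exceeds the remainder in (3) for $\tau_R\le T$. Any $\hat w_B$ in the definition of sufficiency is then a function of the training sample. Theorems 1 and 2 show that $\epsilon$ is sufficient.

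*Lower bound.* The price is nondecreasing in $T$, so we may assume that $u=\log T$ satisfies $d^{1/3}\log d\le u\le d$. For a small constant $\delta>0$, put
$$\epsilon=\delta\sqrt{u/d},\qquad m=\lceil\epsilon n\rceil,\qquad \ell=2m.$$
For large $d$ we have $m\le\nu/2$, $\ell\le p$ and $\ell m/n\le8q_2\delta^2u$. Moreover,
$$\frac{\sqrt{\ell\log d}}{u}\le\frac{C\,d^{1/4}\sqrt{\log d}}{u^{3/4}}\le\frac{C}{(\log d)^{1/4}}.$$
Hence (4) holds if $\delta$ is small and $d\ge d_0$.

By Theorem 4, the average risk of every dominating estimator exceeds that of $\hat w_B$ by at least
$$\frac p{\nu-1}-\frac{p-\ell}{\nu+m-1}-\frac2d\ \ge\ \frac\ell{\nu-1}-\frac2d\ \ge\ 2\epsilon-\frac2d\ >\ \epsilon .$$
So $\epsilon$ is not sufficient. Any number larger than a sufficient one is sufficient, and therefore $\pi(n,d,T)\ge\epsilon$.

The last assertion of the theorem follows from the two bounds by passing to subsequences. Q.E.D.
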